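# On the Expressive Power of Weight-Space Networks Beyond General Position

Claude

*Autonomous unpublished manuscript*

## Abstract

Dayan, Eitan and Maron proved that permutation-equivariant weight-space networks are universal when the biases in each hidden layer of the input MLP are pairwise distinct. Symmetry suggests a much weaker hypothesis: that the hidden neurons can be told apart in some way. We show that for function-space operators, the setting of model editing, whether this suffices depends on the arithmetic of the width $n$. Let $s(n)$ be the smallest digit sum of $n$ in a prime base. On inputs with distinguishable neurons, weight-space networks can output any continuously varying MLP of width $s(n)-2$, while no continuous equivariant map can guarantee a width above $s(n)$. Universality therefore holds without any assumption on the biases along a set of widths of density one, and fails at prime powers. For ReLU MLPs it holds exactly when $s(n)\to\infty$. We also show that, at every large width, a number of distinct biases depending only on the task suffices. This raises the codimension of the exclusion set from $1$ to $n-O(1)$, which is optimal at powers of two.

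## 1 Introduction

A weight-space network reads the parameters of a trained MLP and returns a prediction or a new set of parameters. The standard designs commute with permutations of hidden neurons (Navon et al., 2023; Zhou et al., 2023; Lim et al., 2024; Kofinas et al., 2024). Dayan, Eitan and Maron (2026a), cited below as DEM, distinguish four kinds of targets: function-space functionals, permutation-invariant functionals, function-space operators and permutation-equivariant operators. Their central result is universality in all four settings for inputs in *general position* (GP), meaning that no two biases in a hidden layer are equal.

GP removes a set of codimension one. It rules out every bias-free MLP, and every quantized MLP with fewer levels than neurons per layer. Some hypothesis is needed, because an equivariant map sends identical neurons to identical neurons. However, that obstruction disappears as soon as the neurons are distinguishable, whether by their biases or by their weights.

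**In this paper**, we determine when distinguishability can replace GP. In three of the four settings it always can, by a routine argument. Function-space operators behave differently. To write a prescribed function into its output, a network must continuously assign different roles to different neurons. We find the number of available roles up to an additive constant of two. It is the least number of powers of a single prime whose sum is the width.

| Hypothesis on each hidden layer | Codimension excluded | Widths $n$ | Function-space operators |
|---|---|---|---|
| All biases distinct (DEM) | $1$ | all large | universal |
| At most $r$ tied neurons | $\ge\lceil (r+1)/2\rceil n$ | $s_r(n)\to\infty$ | universal |
| At most $r$ tied neurons | as above | $s_r(n)$ bounded | not universal for ReLU |
| At least $m$ distinct biases | $n-m+1$ | all large | universal, with $m$ depending only on the task |
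| Any | $>n-1$ | powers of two | not universal |

*Table 1. Summary for MLPs with at least two inputs and two hidden layers. Ties and $s_r(n)$ are defined in Sections 3 and 5.*

**Contributions.**

1. **An arithmetic dichotomy.** We characterize the widths at which universality holds on inputs with few or no indistinguishable neurons (Theorem 5.2). Almost all widths qualify.
2. **Nearly matching bounds.** We bound the usable output width from above and below at each width (Theorems 5.3 and 5.4). The lower bound rests on an existence theorem for equivariant maps (Theorem 5.5).
3. **A weaker hypothesis at every width.** We replace $n$ distinct biases by a number independent of $n$, and show that the resulting codimension is essentially optimal at powers of two (Section 6).

## 2 Previous work

The closest result is Theorem 7.2 of DEM, which treats function-space operators under GP by sorting neurons according to their biases. Sorting does not extend to our setting, since distinct points in dimension at least two have no continuous canonical order (Dym et al., 2024). Later work studies maps between different architectures (Dayan et al., 2026b), transfer across widths (Ma et al., 2026) and universality from probes (Sarangi et al., 2026). Our passage from color refinement to approximation is a standard Stone–Weierstrass argument (Azizian and Lelarge, 2021; Pacini et al., 2025).

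Our negative results apply known characteristic classes. One is the Euler class of configuration spaces (Blagojević and Ziegler, 2014; Karasev et al., 2014). The other is a Stiefel–Whitney class, used in the manner of Cohen and Handel (1978). Digit sums in prime bases already appear in the lower bounds of Vassiliev (1988).

On the positive side, Özaydin (1987) discovered that such obstructions can vanish away from prime powers. Avvakumov and Kudrya (2021) showed that if $n$ is neither a prime power nor twice one, every compact free $S_n$-space maps equivariantly to the vectors in $\mathbb R^n$ with at least two distinct coordinates. Theorem 5.5 gives arbitrarily many distinct coordinates and allows non-free actions. To our knowledge it is new. Its proof adapts the cell-attachment method of Oliver (1975).

## 3 Preliminaries

**Notation.** Fix a depth $L\ge2$, input and output dimensions $d_0,d_L$, a continuous non-polynomial activation $\sigma$, and a compact set $X\subset\mathbb R^{d_0}$. Let $\mathcal C=\mathcal C(X,\mathbb R^{d_L})$, with the supremum norm.

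Let $\mathcal V_n$ be the space of parameters $v=(W_1,b_1,\dots,W_L,b_L)$ of MLPs whose hidden layers have width $n$. The realized function $f_v\in\mathcal C$ depends continuously on $v$. Put $\mathcal F_n=\{f_v:v\in\mathcal V_n\}$, so that $\mathcal F_n\subseteq\mathcal F_{n+1}$.

A *position* is a neuron $i$ or a pair $ij$ of neurons in adjacent layers, and $I$ is the set of positions. We write $v_i$ for a bias and $v_{ij}=v_{ji}$ for a weight. Input neurons have the dummy bias $0$. The group $G=S_n^{L-1}$ permutes the hidden neurons, and hence acts on $I$ and $\mathcal V_n$.

**Weight-space networks.** A *network* is a DWS network: a composition of $G$-equivariant affine maps $\mathcal V_n^c\to\mathcal V_n^{c'}$ and a fixed entrywise, continuous, non-polynomial nonlinearity. By Theorem 5.2 of DEM, NFNs, GMNs and NG-GNNs approximate the same maps on every compact set, so our positive results apply to them too. Our negative results apply to every continuous equivariant map.

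**Definition 3.1 (colors).** For $v\in\mathcal V_n$ and a neuron $i$ with orbit $Gi$, set

$$\chi^0_v(i)=(Gi,v_i),\qquad \chi_v^{t+1}(i)=\Big(\chi^t_v(i),\ \{\!\{(v_{ij},\chi^t_v(j)):j\text{ adjacent to }i\}\!\}\Big).$$

The *color* of $i$ is $\chi_v(i)=(\chi_v^t(i))_{t\ge0}$. The color of the weight from $j$ to $i$ is $\chi_v(ij)=(v_{ij},\chi_v(i),\chi_v(j))$. A neuron is *tied* if another neuron has the same color.

Two neurons of the same color lie in the same hidden layer. They have the same bias and the same multisets of incoming and outgoing weights.

**Definition 3.2 (exclusion sets).** For $1\le m\le n$ and $0\le r<n$, let

$$\mathcal B_m=\{v\in\mathcal V_n:\text{some hidden layer has fewer than }m\text{ distinct biases}\},$$

$$\mathcal E_r=\{v\in\mathcal V_n:\text{some hidden layer has more than }r\text{ tied neurons}\}.$$

The exclusion set of DEM is $\mathcal B_n$, and it contains all the others. For $m\ge2$, the set $\mathcal B_m$ has codimension $n-m+1$.

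For $L\ge3$, the set $\mathcal E_r$ lies in finitely many subspaces of codimension at least $\lceil(r+1)/2\rceil n$. To see this, choose one representative of each color in the offending layer. At least $(r+1)/2$ neurons are not representatives. Each has more than $n$ parameters, and these are a rearrangement of its representative's parameters.

## 4 Approximation framework

**Definition 4.1 (universality for function-space operators).** Let $\mathcal N$ be an infinite set of widths, and let $E_n\subseteq\mathcal V_n$ for $n\in\mathcal N$. Networks are *universal off $(E_n)$* if, for every continuous $\Psi:\mathcal C\to\mathcal C$, compact $\mathcal K\subset\mathcal C$ and $\epsilon>0$, there is $\delta>0$ with the following property. For all large $n\in\mathcal N$ and every compact $K\subseteq\mathcal V_n\setminus E_n$ on which $\operatorname{dist}(f_v,\mathcal K)<\delta$, some network $\Phi:\mathcal V_n\to\mathcal V_n$ satisfies

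$$\sup_{v\in K}\|f_{\Phi(v)}-\Psi(f_v)\|_\infty<\epsilon. \tag{1}$$

For MLPs of constant hidden width, Theorem 7.2 of DEM corresponds to $E_n=\mathcal B_n$. We also use a finer notion at a fixed width.

**Definition 4.2 (usable width).** A compact set $K\subset\mathcal V_n$ *supports width $m$* if, for every continuous $\theta:\{f_v:v\in K\}\to\mathcal V_m$ and $\epsilon>0$, some network $\Phi$ satisfies $\sup_{v\in K}\|f_{\Phi(v)}-f_{\theta(f_v)}\|_\infty<\epsilon$.

The two notions are linked by the partition-of-unity argument of DEM, recalled in Appendix A.

**Lemma 4.3.** Given $\Psi,\mathcal K,\epsilon$ as above, there are $m$, $\delta>0$ and a continuous map $\theta:\{f:\operatorname{dist}(f,\mathcal K)<\delta\}\to\mathcal V_m$ with $\|f_{\theta(f)}-\Psi(f)\|_\infty<\epsilon$.

## 5 Expressive power on inputs with distinguishable neurons

**Definition 5.1.** Let $s_r(n)$ be the least number of terms in a representation of $n$ as a sum of powers of one prime, together with at most one further positive term of size at most $r$. The number $1$ counts as a power of every prime.

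Thus $s_0(n)=s(n)$ is the smallest digit sum of $n$ in a prime base. Our main result is the following.

**Theorem 5.2 (arithmetic dichotomy).** Let $\mathcal N$ be an infinite set of widths, and let $0\le r(n)<n$.

1. If $s_{r(n)}(n)\to\infty$ along $\mathcal N$, networks are universal off $(\mathcal E_{r(n)})$.
2. The converse holds whenever no $\mathcal F_k$ is dense in $\mathcal C$. In particular, it holds when $\sigma$ is ReLU and $X$ contains a segment.

We derive it from two bounds at a fixed width, starting with the limitation.

### 5.1 Limitations for function-space operators

**Theorem 5.3.** For all $n>r\ge0$ and $\delta>0$, there is a compact $K\subset\mathcal V_n\setminus\mathcal E_r$, on which $\|f_v\|_\infty<\delta$, with the following property. For every continuous equivariant $\Phi:\mathcal V_n\to\mathcal V_n$, some $v\in K$ has $f_{\Phi(v)}\in\mathcal F_{s_r(n)}$.

*Proof sketch.* Divide each hidden layer into $s_r(n)$ blocks as in Definition 5.1. Let the neurons of each prime-power block range over a configuration space of distinct points. A Borsuk–Ulam theorem gives an input at which all output neurons in a block compute the same function. The full proof is in Appendix C.1.

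For example, at width $32$ every continuous equivariant map outputs a function of a single linear form somewhere on $K$, although no input in $K$ has a tie. This holds for every activation.

### 5.2 Approximating function-space operators

The bound in Theorem 5.3 is attained up to two neurons.

**Theorem 5.4.** If $1\le m\le s_r(n)-2$, every compact $K\subset\mathcal V_n\setminus\mathcal E_r$ supports width $m$.

The main ingredient is a substitute for sorting. Let $\operatorname{Conf}_r(c,n)$ be the set of tuples $z\in(\mathbb R^c)^n$ in which at most $r$ entries are equal to another entry.

**Theorem 5.5.** If $1\le m\le s_r(n)-2$, then for every $c$ there is a continuous $S_n$-equivariant map $T:\operatorname{Conf}_r(c,n)\to\mathbb R^n$ such that every $T(z)$ has at least $m$ distinct coordinates.

*Proof sketch of Theorems 5.4 and 5.5.* We build an $S_n$-complex in which a cell whose stabilizer has $k$ orbits on $[n]$ has dimension at most $k-m$. This bound lets the complex map to the vectors with at least $m$ distinct coordinates. We also make the relevant fixed sets contractible, so that $\operatorname{Conf}_r(c,n)$ maps into it. Applying $T$ to neuron features yields $m$ nonempty groups of neurons in each layer. Each group then imitates one neuron of the target MLP. The full proofs are in Appendix B.

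*Proof of Theorem 5.2.* For part 1, apply Lemma 4.3 with accuracy $\epsilon/2$. For large $n\in\mathcal N$ we have $s_{r(n)}(n)\ge m+2$, so Theorem 5.4 gives (1).

For part 2, suppose that $s_{r(n)}(n)\le k$ for infinitely many $n\in\mathcal N$. Choose $g\notin\overline{\mathcal F_k}$, and take $\Psi\equiv g$, $\mathcal K=\{0\}$ and $\epsilon=\operatorname{dist}(g,\mathcal F_k)$. At these widths, Theorem 5.3 contradicts (1) for every $\delta$.

Finally, a ReLU function in $\mathcal F_k$ has at most $(k+1)^{L-1}$ affine pieces on a segment. It therefore cannot approximate a function with sufficiently many oscillations there. ∎

### 5.3 Universality in all four settings

**Corollary 5.6.** If $r(n)=o(\log n)$, networks are universal off $(\mathcal E_{r(n)})$ along a set of widths of natural density one. For $r=0$, the other three universality statements of DEM hold off $\mathcal E_0$ at every width.

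The proof is in Appendix D. Thus, for almost all widths, distinguishable neurons can replace GP in all four settings at once.

**Discussion.** The new hypothesis admits bias-free and binary MLPs. For instance, take $L=3$ and let $W_2$ have ones on and below the diagonal and zeros above it. Its row sums are distinct, as are its column sums. No neuron is tied, whatever the other parameters are.

The number of ties that can be tolerated is limited by the gaps between prime powers. If $[n-r,n]$ contains a prime power, then $s_r(n)\le2$.

## 6 Expressive power at arbitrary widths

Powers of two are common in practice, and they have $s(n)=1$. At these widths the obstruction applies to every sufficiently small exclusion set. Codimension below refers to Hausdorff dimension.

**Proposition 6.1.** Suppose that $d_0\ge2$, that $X$ contains the closed unit ball, and that $n=2^k\ge2$. Let $E\subset\mathcal V_n$ have codimension greater than $n-1$, and let $g(x)=\|x\|^2e_1$. For every $\delta>0$ there is a compact $K\subset\mathcal V_n\setminus E$, on which $\|f_v\|_\infty<\delta$, such that every continuous equivariant $\Phi$ satisfies

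$$\sup_{v\in K}\|f_{\Phi(v)}-g\|_\infty\ge\tfrac12 .$$

The proof is in Appendix C.2. The codimension bound is attained up to a constant that does not depend on the width.

**Theorem 6.2.** Every compact $K\subset\mathcal V_n\setminus\mathcal B_m$ supports width $m$. Consequently, for every $\Psi,\mathcal K,\epsilon$ there are $m$ and $\delta>0$ such that (1) can be achieved for all $n\ge m$ and all compact $K\subset\mathcal V_n\setminus\mathcal B_m$ on which $\operatorname{dist}(f_v,\mathcal K)<\delta$.

*Proof.* Apply Lemma A.2 with the bias as the feature, and then Lemma 4.3. ∎

The proofs of Theorems 5.4 and 6.2 treat each layer separately. They apply unchanged to unequal hidden widths when the hypothesis holds in every hidden layer.

## 7 Conclusion

For almost all widths, weight-space networks are universal in all four settings as soon as the input neurons are distinguishable. At the exceptional widths, a topological obstruction limits every continuous equivariant architecture. A fixed number of distinct biases removes this obstruction at any prescribed accuracy.

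**Limitations and future work.** Our bounds on the usable width differ by two. The function $s(n)$ is small at practical widths, so the positive half of Theorem 5.2 is an asymptotic statement. We give no bounds on the size of the weight-space network, and our positive results do not address attention-based designs.

## Appendix A. From neuron features to output networks

### A.1 Color features

For any two inputs, the partitions of their neurons by $\chi^t$ eventually stabilize. Hence $\chi_v(i)$ determines the multiset of pairs $(v_{ij},\chi_v(j))$. This has two consequences.

- The color of any position determines the multiset of colors in every layer, since adjacent layers are completely joined.
- The color of a neuron determines the function it computes, by induction over the layers. Hence the color of any position determines $f_v$.

A *color feature* on a compact set $K$ is a continuous $h:K\times I\to\mathbb R$ such that $h(v,a)=h(w,a')$ whenever $\chi_v(a)=\chi_w(a')$. Features given on only some $G$-orbits of positions are extended by zero.

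Networks may carry features at input neurons. Such a feature is an invariant scalar, so it can be stored in a constant channel.

**Lemma A.1.**

(a) For $v,w\in K$, some color feature separates all points of $\{v,w\}\times I$ that have different colors.

(b) Every color feature is a uniform limit on $K$ of network outputs.

*Proof.* Networks can be run in parallel, padded with approximate identities, and followed by an MLP applied at every position. Uniform limits of network outputs are therefore closed under continuous pointwise combinations. They are also closed under equivariant affine maps.

Let $\mathcal A$ be the set of color features that are such limits. It is a closed unital algebra. It contains $(u,a)\mapsto u_a$ and the indicator of each $G$-orbit in $I$.

We construct $h^t\in\mathcal A$ whose values on the neurons of $v$ and $w$ determine $\chi^t$. For $t=0$, take a generic linear combination of the bias and the orbit indicators. Given $h^t$, consider the finitely many distinct pairs $(u_{ij},h^t(u,j))$ with $u\in\{v,w\}$. Choose a continuous $\phi:\mathbb R^2\to\mathbb R$ that sends them to rationally independent numbers. The feature

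$$(u,i)\longmapsto\sum_{j\text{ adjacent to }i}\phi\big(u_{ij},h^t(u,j)\big)$$

is determined by colors. It is computed by broadcasting, pointwise maps and summation, so it lies in $\mathcal A$. For $u\in\{v,w\}$, it determines the multiset of pairs being summed. A generic linear combination with $h^t$ gives $h^{t+1}$.

Once the partitions have stabilized, broadcast $h^t$ from both endpoints to each weight. A generic linear combination of these features, $h^t$, the parameters and the orbit indicators proves (a) with a member of $\mathcal A$.

By the Stone–Weierstrass theorem, $\mathcal A$ contains every continuous function that agrees on all pairs of points that $\mathcal A$ fails to separate. This gives (b). ∎

### A.2 Assigning roles to neurons

The next construction is a continuous, equivariant version of neuron duplication (Fukumizu and Amari, 2000).

**Lemma A.2.** Suppose that a color feature $h$ on $K$ takes at least $m$ distinct values on each hidden layer of each $v\in K$. Then $K$ supports width $m$.

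*Proof.* Fix a hidden layer $\ell$, and write $h_i=h(v,i)$ for its neurons. By compactness, there is $\eta>0$ such that, for every $v\in K$, some $m$ of these values are pairwise at least $\eta$ apart. Define

$$t_i=\frac1\eta\operatorname{Leb}\Big((-\infty,h_i]\cap\bigcup_j[h_j,h_j+\eta]\Big).$$

This is a continuous function of $h_i$ and the multiset of the $h_j$, so it is a color feature. In sorted order, the $t_i$ start at $0$, increase by steps of at most $1$, and reach at least $m-1$.

For $m\ge2$, let $J_1=\{0\}$ and $J_m=[m-1,\infty)$. Let $J_2,\dots,J_{m-1}$ be disjoint closed unit intervals in $(0,m-1)$. For $m=1$, let $J_1=[0,\infty)$. In both cases, every $J_k$ contains some $t_i$.

Choose continuous $\alpha_k,\gamma_k:\mathbb R\to[0,1]$ such that $\alpha_k=1$ on $J_k$, $\gamma_k=1$ on the support of $\alpha_k$, and the $\gamma_k$ have disjoint supports. Define $n\times m$ matrices by

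$$(\Lambda_\ell)_{ik}=\frac{\alpha_k(t_i)}{\sum_j\alpha_k(t_j)},\qquad(\Gamma_\ell)_{ik}=\gamma_k(t_i).$$

The denominators are at least $1$, and each column of $\Lambda_\ell$ sums to $1$. If $(\Lambda_\ell)_{ik}>0$, then row $i$ of $\Gamma_\ell$ is the $k$-th unit vector. Therefore

$$\Lambda_\ell^\top\sigma(\Gamma_\ell y)=\sigma(y)\qquad\text{for all }y\in\mathbb R^m. \tag{2}$$

Let $\Lambda_0$ and $\Gamma_L$ be identity matrices. Given $\theta$, write $\theta(f_v)=(U_1,\beta_1,\dots,U_L,\beta_L)$. Define $\Theta(v)\in\mathcal V_n$ by

$$W'_\ell=\Gamma_\ell U_\ell\Lambda_{\ell-1}^\top,\qquad b'_\ell=\Gamma_\ell\beta_\ell .$$

By (2) and induction, the preactivation of $\Theta(v)$ in layer $\ell$ is $\Gamma_\ell$ times that of $\theta(f_v)$. Hence $f_{\Theta(v)}=f_{\theta(f_v)}$.

Each entry of $\Theta(v)$ is continuous in $v$ and is determined by the color of its position. By Lemma A.1, networks approximate $\Theta$ uniformly on $K$. The map $w\mapsto f_w$ is uniformly continuous on bounded sets, which completes the proof. ∎

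### A.3 Proof of Lemma 4.3

MLPs of depth $L$ are dense in $\mathcal C$. For $L=2$ this is the theorem of Leshno et al. (1993), and further layers can approximate the identity.

Choose MLPs $g_1,\dots,g_k$ whose open $\epsilon$-balls cover the compact set $\Psi(\mathcal K)$. The preimage of their union under $\Psi$ is open, so it contains a $\delta$-neighborhood of $\mathcal K$. On this neighborhood, let $\varphi_j(f)$ be proportional to $\max(0,\epsilon-\|\Psi(f)-g_j\|_\infty)$, normalized to sum to $1$. Then $\sum_j\varphi_j(f)g_j$ is within $\epsilon$ of $\Psi(f)$.

Place the $g_j$ side by side and combine their last layers with coefficients $\varphi_j(f)$. This realizes the sum at a fixed width $m$, with parameters continuous in $f$. ∎

## Appendix B. Equivariant maps with many distinct values

In an $H$-CW complex, the stabilizer of a cell fixes it pointwise. A *free cell* means a free $H$-orbit of cells. Complexes may be infinite, and attaching maps are chosen cellular. A space is *$R$-acyclic* if it is nonempty and its reduced homology with coefficients in $R$ vanishes.

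### B.1 Attaching free cells

We use the Nakayama–Rim theorem (Brown, 1982, Section VI.8) in the following form. Let $H$ be finite, and let $M$ be a $\mathbb ZH$-module that is free as an abelian group. Suppose that, for every prime $p$, the module $M/pM$ is projective over $\mathbb F_pP$ for a Sylow $p$-subgroup $P$. Then $M$ is projective over $\mathbb ZH$. Finite generation is not required.

**Lemma B.1.** Let $H$ be a finite group, and let $R$ be $\mathbb Z$ or $\mathbb Z/N$ with $N>1$ squarefree. Let $A$ be a possibly empty $H$-CW complex of dimension at most $D$, where $D\ge1$. Suppose that $A^Q$ is $\mathbb F_p$-acyclic for every prime $p$ not invertible in $R$ and every nontrivial $p$-subgroup $Q\le H$. Then $A$ can be made $(D-1)$-connected and $R$-acyclic by attaching free cells of dimension at most $D+1$.

*Proof.* Attach free cells of dimension at most $D$ to obtain a nonempty $(D-1)$-connected complex $A'$. Its only reduced homology is the free abelian group $M=H_D(A';\mathbb Z)$.

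We first show that $M\otimes R$ is projective over $RH$. Let $p$ be a prime not invertible in $R$, and let $P$ be a Sylow $p$-subgroup. If $P\ne1$, put

$$S=\bigcup_{1\ne Q\le P}A^Q .$$

The sets in this finite union are $\mathbb F_p$-acyclic, and their family is closed under intersection. By Mayer–Vietoris, $S$ is $\mathbb F_p$-acyclic. The relative cellular chains thus give an exact sequence

$$0\to M/pM\to C_D(A',S;\mathbb F_p)\to\cdots\to C_0(A',S;\mathbb F_p)\to0 .$$

Since $P$ acts freely outside $S$, the chain groups are free over $\mathbb F_pP$. The sequence splits, so $M/pM$ is projective over $\mathbb F_pP$. This also holds trivially if $P=1$.

For $R=\mathbb Z$, projectivity now follows from Nakayama–Rim. For $R=\mathbb Z/N$, each $M/pM$ with $p\mid N$ is projective over $\mathbb F_pH$, because $[H:P]$ is prime to $p$. The claim follows from $RH=\prod_{p\mid N}\mathbb F_pH$.

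By the Eilenberg swindle, there is a free $RH$-module $F$ such that $(M\otimes R)\oplus F$ is free. For each basis element of $F$, attach a free $D$-cell along a constant map. The resulting complex $A''$ is still $(D-1)$-connected, and $H_D(A'';R)$ is free over $RH$.

The map $\pi_D(A'')\to H_D(A'';R)$ is onto by the Hurewicz theorem, including when $D=1$. Attach a free $(D+1)$-cell along a representative of each basis element. The new boundary map is an isomorphism onto $H_D(A'';R)$, so the result is $R$-acyclic. ∎

### B.2 Construction of the complex

For a partition $\lambda$ of the set $[n]$, let $|\lambda|$ be its number of blocks. Let $Y_\lambda\le S_n$ be the subgroup preserving each block. We call $\lambda$:

- *$p$-admissible* if its blocks whose sizes are not powers of $p$ cover at most $r$ points;
- *admissible* if it is $p$-admissible for some prime $p$;
- *allowed* if its non-singleton blocks cover at most $r$ points.

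An allowed partition is $p$-admissible for every prime. Any other partition can be $p$-admissible only for $p\le n$. Lumping together the blocks whose sizes are not powers of $p$ shows that

$$|\lambda|\ge s_r(n)\qquad\text{for every admissible }\lambda. \tag{3}$$

**Lemma B.2.** If $1\le m\le s_r(n)-2$, there is an $S_n$-CW complex $C$ with the following properties.

(a) Every cell has stabilizer $Y_\lambda$ for an admissible $\lambda$, and dimension at most $|\lambda|-m$.

(b) The fixed set $C^{Y_\lambda}$ is contractible for every allowed $\lambda$.

*Proof.* For allowed $\lambda$, put $R_\lambda=\mathbb Z$. For other admissible $\lambda$, put $R_\lambda=\mathbb Z/N$, where $N$ is the product of the primes for which $\lambda$ is admissible.

Start with the empty complex. Treat the $S_n$-orbits of admissible partitions one at a time, in order of nondecreasing number of blocks. At the stage of $\lambda$, we attach cells $S_n/Y_\lambda\times D^j$ with $j\le|\lambda|-m$ so as to make $C^{Y_\lambda}$ $R_\lambda$-acyclic.

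Such cells change $C^{Y_\mu}$ only if $\mu$ refines a translate of $\lambda$. Fixed sets treated at earlier stages therefore remain unchanged.

To carry out this stage, let $A=C^{Y_\lambda}$ in the current complex. Let $H=N_{S_n}(Y_\lambda)/Y_\lambda$, which is the group of size-preserving permutations of the blocks of $\lambda$. We verify the hypotheses of Lemma B.1 with $D=|\lambda|-m-1$.

*Dimension.* By (3), $D\ge1$. Every existing cell of $A$ has stabilizer $Y_\mu$ with $\mu$ strictly coarser than $\lambda$. Its dimension is at most $|\mu|-m\le D$.

*Fixed sets.* Suppose that $\lambda$ is $p$-admissible and that $Q\le H$ is a nontrivial $p$-subgroup. Obtain $\mu$ by merging the blocks in each $Q$-orbit. This is the orbit partition of the preimage $\widetilde Q\le S_n$ of $Q$. A group $Y_\nu$ contains $\widetilde Q$ exactly when it contains $Y_\mu$. All cell stabilizers have the form $Y_\nu$, so

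$$A^Q=C^{\widetilde Q}=C^{Y_\mu}.$$

Each merger joins a $p$-power number of blocks of equal size. The merged size is a power of $p$ exactly when the original size was. Thus $\mu$ is $p$-admissible and has fewer blocks than $\lambda$. By induction, $A^Q$ is $\mathbb F_p$-acyclic.

Lemma B.1 now makes $A$ $(D-1)$-connected and $R_\lambda$-acyclic, using free $H$-cells of dimension at most $|\lambda|-m$. Since $(S_n/Y_\lambda)^{Y_\lambda}=H$, we realize each attachment by attaching a cell of type $S_n/Y_\lambda$ to $C$ along the same map. This completes the stage and preserves (a).

It remains to prove (b). We have $n-r\ge2$, since otherwise $s_r(n)\le2$. An allowed $\lambda$ therefore has two singleton blocks. Merging them gives a $2$-admissible partition, so (3) yields $|\lambda|\ge m+3$. Hence $D\ge2$, and $C^{Y_\lambda}$ is simply connected. It is also $\mathbb Z$-acyclic, so it is contractible. ∎

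### B.3 Proof of Theorem 5.5

An equivariant map into a space $Z$ extends over a cell $S_n/Y\times D^j$ whenever $Z^Y$ is nonempty and $(j-1)$-connected. We apply this twice.

First, $\operatorname{Conf}_r(c,n)$ is an open invariant subset of $(\mathbb R^c)^n$. Like every smooth manifold with a smooth finite group action, it has an equivariant triangulation (Illman, 1978). The stabilizer of a point is $Y_\lambda$, where the allowed partition $\lambda$ records which entries coincide. Lemma B.2(b) therefore gives an equivariant map $\operatorname{Conf}_r(c,n)\to C$.

Second, let $Z\subseteq\mathbb R^n$ be the set of vectors with at least $m$ distinct coordinates. For admissible $\lambda$, the set $Z^{Y_\lambda}$ is the complement in $\mathbb R^{|\lambda|}$ of finitely many subspaces of dimension at most $m-1$. By transversality, it is nonempty and $(|\lambda|-m-1)$-connected. Lemma B.2(a) gives an equivariant map $C\to Z$.

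Let $T$ be the composition of these two maps. ∎

### B.4 Proof of Theorem 5.4

For $v\in K$, Lemma A.1(a) gives a color feature that separates differently colored neurons of $v$. By continuity, it separates the same pairs of neurons on a neighborhood of $v$. Finitely many such neighborhoods cover $K$. Let $h_1,\dots,h_c$ be the corresponding features.

In each hidden layer, put $z_i(v)=(h_1(v,i),\dots,h_c(v,i))$. Then $z(v)\in\operatorname{Conf}_r(c,n)$ for all $v\in K$. Set $h(v,i)=T(z(v))_i$, with $T$ from Theorem 5.5.

By equivariance, $T(z)_i$ depends only on $z_i$ and the multiset of the $z_j$. Both are determined by $\chi_v(i)$, so $h$ is a color feature. It takes at least $m$ values in each hidden layer, and Lemma A.2 applies. ∎

## Appendix C. Topological obstructions

### C.1 Proof of Theorem 5.3

Let $U_{e,q}=\{(x_1,\dots,x_q)\in(\mathbb R^e)^q:\sum_i x_i=0\}$. We use the following published result.

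**Theorem C.1** (Blagojević and Ziegler, 2014, Section 4; see also Karasev et al., 2014). Let $q>1$ be a power of a prime $p$, and let $e\ge1$. The space of $q$ distinct ordered points in $\mathbb R^{e+1}$ contains an $S_q$-invariant finite cell complex $F_{e,q}$ of dimension $e(q-1)$ with the following property. The top cohomology of $F_{e,q}/S_q$, with integer coefficients twisted by the orientation of the bundle $F_{e,q}\times_{S_q}U_{e,q}$, is $\mathbb Z/p$. It is generated by the Euler class of this bundle.

For $q=1$, let $F_{e,1}$ be a point.

**Corollary C.2.** If $q_1,\dots,q_k$ are powers of the same prime $p$, every continuous $\prod_j S_{q_j}$-equivariant map $\prod_jF_{e_j,q_j}\to\bigoplus_jU_{e_j,q_j}$ has a zero.

*Proof.* Factors with $q_j=1$ can be dropped. In the top degree of a finite complex, cohomology commutes with reduction modulo $p$. Each Euler class in Theorem C.1 is therefore nonzero with twisted $\mathbb F_p$ coefficients.

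The given map is a section of the external direct sum of the bundles. The Euler class of this sum is, up to sign, the cross product of their Euler classes. It is nonzero by the Künneth theorem over $\mathbb F_p$, so every section vanishes somewhere. ∎

*Proof of Theorem 5.3.* Put $s=s_r(n)$. Divide each hidden layer into $s$ blocks as in Definition 5.1, using the same sizes in every layer. The *ordinary* blocks have sizes that are powers of one prime $p$. Each hidden layer also has at most one *exceptional* block, of size at most $r$. Input and output neurons form singleton blocks.

**The compact set.** For a hidden layer $\ell$, let $e_\ell$ be one plus the number of blocks in layer $\ell-1$. Give each neuron $i$ in layer $\ell$ a point

$$z_i=\big(\beta_i,\ (x_{iB})_{B\text{ in layer }\ell-1},\ y_i\big)\in(0,1)^{e_\ell+1}.$$

In an ordinary block of size $q$, let the points range over $F_{e_\ell,q}$, scaled and translated into this cube. In an exceptional block, set all points equal to one fixed point. Let $Z$ be the resulting compact product space.

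For $z\in Z$ and a small $\eta>0$, define $v(z)\in\mathcal V_n$ as follows.

- A hidden neuron $i$ in the $k$-th block of its layer has bias $\eta(k+\beta_i)$. Output biases are zero.
- The weight from $j\in B$ to $i$ is $\eta(x_{iB}+y_j)$. Here $x_{iB}=0$ for output neurons $i$, and $y_j=0$ for input neurons $j$.

The map $z\mapsto v(z)$ is equivariant under permutations within blocks. Put $K=v(Z)$. Since $f_0=0$, we have $\|f_v\|_\infty<\delta$ on $K$ when $\eta$ is small.

**The set $K$ avoids $\mathcal E_r$.** Different blocks have different initial colors. Suppose that $i$ and $i'$ lie in one block and have the same color. Their biases agree, so $\beta_i=\beta_{i'}$.

Their sums of incoming weights from each block $B$ also agree. For $i$, this sum is $\eta(|B|x_{iB}+\sum_{j\in B}y_j)$, so $x_{iB}=x_{i'B}$. Their sums of outgoing weights agree as well, which gives $y_i=y_{i'}$.

Hence $z_i=z_{i'}$. Ties therefore occur only in exceptional blocks, and $K\cap\mathcal E_r=\varnothing$.

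**Collapse of the output.** Let $\Phi$ be continuous and equivariant, and put $w=\Phi(v(z))$. For a hidden neuron $i$ in layer $\ell$, define

$$\tau_i(z)=\Big(w_i,\ \Big(\sum_{j\in B}w_{ij}\Big)_{B\text{ in layer }\ell-1}\Big)\in\mathbb R^{e_\ell}.$$

The map $z\mapsto(\tau_i(z))_i$ is equivariant under permutations within blocks. Subtract the mean in each ordinary block and apply Corollary C.2. This gives a point $z$ at which $\tau_i(z)$ is constant on every ordinary block. It is also constant on exceptional blocks, since permutations of those blocks fix $v(z)$ and hence fix $w$.

At this point, induction over the layers shows that all neurons in a block of $w$ compute the same function. Replace each block by one neuron, with incoming parameters $\tau_i(z)$, and sum the output weights over each block. The resulting MLP has width $s$ and realizes $f_w$. ∎

### C.2 Proof of Proposition 6.1

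Let $H=(\mathbb Z/2)^k$ act regularly on the first hidden layer and trivially on the others. Let $J$ be the join of $n$ copies of $H$. It is a compact free $H$-complex of dimension $n-1$, and it is $(n-2)$-connected.

**The compact set.** For $u_1,\dots,u_n\in\mathcal V_n$, define an equivariant map $\iota:J\to\mathcal V_n$ by

$$\iota(t_1h_1\oplus\cdots\oplus t_nh_n)=\sum_jt_jh_ju_j .$$

We claim that $\iota(J)$ avoids $E$ for almost every choice of $(u_j)$. Put $M=\dim\mathcal V_n$. The $n$-tuples whose convex hull meets $E$ lie in the image of $E\times\Delta^{n-1}\times\mathcal V_n^{n-1}$ under the smooth map

$$(w,t,z_2,\dots,z_n)\longmapsto\Big(w+z_j-\sum_lt_lz_l\Big)_{j=1}^n,\qquad z_1=0.$$

This image has Hausdorff dimension at most $\dim E+(n-1)+(n-1)M<nM$, so it is a null set. There are finitely many tuples $(h_j)$, which proves the claim.

Choose such $u_j$ close enough to zero that $\|f_v\|_\infty<\delta$ on $K=\iota(J)$.

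**Collapse of the output.** Let $\xi=J\times_H\mathbb R^n$ be the bundle associated with the regular representation. The first two columns of the first weight matrix of $\Phi\circ\iota$ are sections of $\xi$.

The regular representation is the sum of all $n$ real characters of $H$. Hence $w_{n-1}(\xi)$ is the pullback of the product of all nonzero linear forms in

$$H^*(BH;\mathbb F_2)=\mathbb F_2[x_1,\dots,x_k].$$

This product is nonzero. The pullback to $J/H$ is injective in degree $n-1$, because $J$ is $(n-2)$-connected. Thus $w_{n-1}(\xi)\ne0$.

A rank-$n$ bundle with two everywhere independent sections has $w_{n-1}=0$ (Milnor and Stasheff, 1974, §4). The two columns are therefore dependent at some $v\in K$. The first weight matrix of $\Phi(v)$ then annihilates a unit vector $x$, so $f_{\Phi(v)}(x)=f_{\Phi(v)}(0)$. Since $\|g(x)-g(0)\|=1$, the error is at least $1/2$ at one of these two points. ∎

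## Appendix D. Proof of Corollary 5.6

**Almost all widths.** Fix $k$. We count the integers $n\le N$ that are sums of at most $k$ powers of one prime $p$.

- Each $p\le\sqrt N$ contributes at most $(2+\log_2N)^k$ integers.
- Each $p$ with $\sqrt N<p\le N$ contributes at most $(k+1)^2$ integers, since only the powers $1$ and $p$ can occur.
- Larger primes contribute only integers $n\le k$.

By Chebyshev's bound on the number of primes, the total is $O_k(N/\log N)$.

If $s_{r(n)}(n)\le k$, then $s_0(n-j)\le k$ for some $0\le j\le r(n)$. The number of such $n\le N$ is therefore

$$O_k\Big(\big(1+\max_{n\le N}r(n)\big)\frac N{\log N}\Big)=o(N).$$

So each set $A_k=\{n:s_{r(n)}(n)\le k\}$ has density zero.

Choose $N_1<N_2<\cdots$ such that $|A_k\cap[N]|\le N/k$ for all $N\ge N_k$. From each interval $[N_k,N_{k+1})$, delete the members of $A_k$. The sets $A_k$ increase with $k$, so the remaining widths have density one. Along them $s_{r(n)}(n)\to\infty$, and Theorem 5.2 applies.

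**The other three settings.** Let $K\subset\mathcal V_n\setminus\mathcal E_0$ be compact. Suppose that $\chi_v(a)=\chi_w(a')$ with $v,w\in K$. The two inputs have the same neuron colors, each occurring once. Matching them defines $g\in G$ with $ga=a'$.

A neuron's color records its bias and its weight to the unique adjacent neuron of each color. Hence $w=gv$. Every continuous equivariant $\Psi:\mathcal V_n\to\mathcal V_n$ therefore satisfies $\Psi(w)_{a'}=\Psi(v)_a$. So $\Psi$ is a color feature, and Lemma A.1 shows that networks approximate it on $K$.

For a continuous invariant functional, broadcast each output coordinate to all positions, approximate the resulting equivariant map, and average. Continuous function-space functionals are a special case. ∎
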